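# Empirical Bayes Learning of Cost-Constrained Treatment Rules from Many Weakly Instrumented Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget is to be divided among $J$ strata, in each of which the treatment effect is identified by a possibly weak instrument. We use the Gaussian weak-instrument model with known covariance, effects in a bounded and sufficiently wide interval, and a finite set of at least two costs. The budget cannot cover everyone, and the stratum parameters are independent draws from an unknown prior. We find the minimax regret relative to the Bayes allocation, including the leading constant of its logarithm.

Suppose the standardized first stages have absolute value in $[a,b]$, with $a>0$ fixed and $\log J\le b=J^{o(1)}$. The regret is then $\exp\{-(3/2+o(1))a\sqrt{\log J}\}$. If the first stages are known to be positive, it is $\exp\{-(2\kappa+o(1))\sqrt a(\log J)^{3/4}\}$ for a universal constant $\kappa\in(0.87,1.12)$. We also solve the case of fixed $b$ and the problem of estimating the optimal value. In the same models, the intent-to-treat problem has regret $J^{-1/2+o(1)}$. A likelihood-based substitution rule attains these rates without knowing $a$.

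## 1 Introduction

We study the allocation of a costly treatment when its effect can be learned only through an instrument. Toth and van der Laan (2018) showed that the optimal rule sorts covariate strata by effect per unit cost. They considered two interventions, one on the instrument (intent-to-treat) and one on the treatment itself. For each they asked how to find the optimal rule and how to estimate its value. We take up both questions when the strata are so fine that no single effect can be estimated consistently.

**Weak instruments within strata.** An instrument that is strong in a whole study can be weak in every small subgroup. Sorting subgroups by their Wald ratios then rewards noise in the denominators. The natural remedy is to learn the distribution of the parameters across strata and to sort by posterior mean effect per unit cost. We ask how closely any procedure can match an oracle that knows this distribution.

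**Results.** We work in the Gaussian model of Sect. 3, under the assumptions of Sect. 5. The two interventions behave very differently.

1. For intent-to-treat, the minimax regret is $J^{-1/2+o(1)}$ (Theorem 1).
2. For treatment, it is $\exp\{-(\alpha+o(1))u_J\}$ (Theorem 2). Here $\alpha=2$ if the sign of the first stage is known and $\alpha=3/2$ if it is not. The quantity $u_J$, given in Table 1, tends to infinity more slowly than $\log J$. Thus the oracle can be matched, but at no polynomial rate.
3. The minimax error for the optimal treatment value is $\exp\{-(1+o(1))u_J\}$ (Theorem 3).

When first stages have a wide range, knowing their sign raises the order of $u_J$ from $(\log J)^{1/2}$ to $(\log J)^{3/4}$. A sign restriction is not needed for identification in this model, yet it changes the rate of learning.

**Where the rates come from.** The intent-to-treat effect is linear in a Gaussian mean. The treatment effect is a ratio, with a pole where the first stage vanishes. Learning its posterior mean amounts to extrapolating an entire function from the allowed first stages to that pole, and $e^{-u_J}$ is the attainable accuracy.

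The regret is a higher power of this accuracy because the model supplies its own margin condition. With known sign, the oracle's decision function is monotone in the direction of the Anderson–Rubin statistic. With unknown sign, we can rely only on a mixed second derivative. These two facts give the powers $2$ and $3/2$.

## 2 Prior Work

Luedtke and van der Laan (2016) study optimal rules under a resource constraint. Toth and van der Laan (2018) add an instrument and non-unit costs. Qiu et al. (2021) and Cui and Tchetgen Tchetgen (2021) develop identification and estimation of instrument-based rules further. These works use asymptotics in which the relevant conditional effects become estimable. Our model for one stratum is the weak-instrument limit of Staiger and Stock (1997). In that limit, Andrews and Armstrong (2017) showed that a known first-stage sign permits unbiased estimation.

The oracle benchmark is due to Robbins (1956). For normal means, Tweedie's formula expresses the posterior mean through the marginal density (Efron 2011), and nonparametric maximum likelihood has nearly parametric regret (Jiang and Zhang 2009). The closest earlier work applies empirical Bayes to selection and ranking (Coey and Hung 2022; Chen 2022; Gu and Koenker 2023). Koch et al. (2026) study policy learning from many weak signals, and obtain a logarithmic minimax rate for the value of the rule that knows every effect. In these works each effect is measured directly with noise. We know of no earlier minimax regret result for empirical Bayes allocation in which the payoff is a weakly identified ratio.

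Several of our tools are borrowed. Hermite estimators and approximation-based lower bounds go back to Lepski et al. (1999) and Cai and Low (2011). Our duality argument follows Polyanskiy and Wu (2019). The likelihood argument is that of Wong and Shen (1995) and Ghosal and van der Vaart (2001). The two-dimensional sublevel estimate is due to Carbery et al. (1999).

## 3 Model and Problem

**Causal model.** Let $W$ be a covariate, $Z$ a binary instrument, $A$ the treatment and $Y$ the outcome. The structural model of Toth and van der Laan (2018) implies
$$E(Y\mid W,Z)=m(W)E(A\mid W,Z)+\theta(W),$$
where $m$ is the causal effect. We let $W$ index $J$ equally large strata, and let the rule use all of $W$.

In stratum $j$, let $X_j$ be the difference in mean treatment between the instrument arms, divided by its standard error. Let $Y_j$ be the difference in mean outcome, divided by the same number.

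**Statistical model.** We observe a cost $c_j$ together with
$$X_j=\delta_j+\xi_j,\qquad Y_j=m_j\delta_j+r\xi_j+\xi_j' .$$
The errors $\xi_j,\xi_j'$ are independent standard normals, independent of the parameters. The known constant $r$ allows the two statistics to be correlated, as they are under confounding. The unit variance of $\xi_j'$ fixes the scale of the outcome.

The triples $(c_j,\delta_j,m_j)$ are independent draws from an arbitrary unknown law $G$ on
$$\Theta=\mathcal C\times S\times[-M,M].$$
The sets $\mathcal C$ and $S\subset[-b,b]$ are specified in Sect. 5. An *allocation* is a data-dependent vector $d\in[0,1]^J$ with $\sum_jc_jd_j\le KJ$.

**Notation.** Write $\ell=\log J$, and let $\phi$ and $\phi_2$ be the standard normal densities on $\mathbb R$ and $\mathbb R^2$. The vector $z_j=(X_j,Y_j-rX_j)$ has identity covariance and mean
$$\mu=(\delta,\beta),\qquad \beta=(m-r)\delta .$$
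Let $G_c$ be the unnormalized restriction of $G$ to cost $c$. The density of an observation $(c_j,z_j)$ is
$$f_c(z)=\int\phi_2(z-\mu)\,dG_c .$$
The letter $C$ denotes constants that do not depend on $J$ or $G$. All $o(1)$ terms are uniform in $G$, and $J$ is taken large.

### 3.1 Intent-to-Treat

Encouraging stratum $j$ has payoff $\psi_j=m_j\delta_j$, which is proportional to its intent-to-treat effect. The regret of an allocation is
$$\operatorname{Reg}(d,G)=\sup_{d'}E_G\frac1J\sum_j\psi_j(d_j'-d_j),$$
where $d'$ ranges over allocations that may use $G$. Put $R_Z=\inf_d\sup_G\operatorname{Reg}(d,G)$.

### 3.2 Treatment

Treating stratum $j$ has payoff $\psi_j=m_j$. Let $R_A$ be the corresponding minimax regret. The optimal value, measured as the gain over treating nobody, is
$$\Psi(G)=\max\{E_G[m\,d(c,z)]:\ 0\le d\le1,\ E_G[c\,d(c,z)]\le K\}.$$

## 4 Closed Form of the Oracle Rule

Given scores $t_j$, sorting by $t_j/c_j$ maximizes $\sum_jt_jd_j$ over allocations. More precisely, there is a multiplier $0\le\tau\le\max_j|t_j|/\min\mathcal C$ such that
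$$d_j=1\text{ if }t_j>\tau c_j,\qquad d_j=0\text{ if }t_j<\tau c_j,\qquad \tau\Big(KJ-\sum_jc_jd_j\Big)=0. \tag{1}$$
The oracle applies (1) to the posterior means $t_j=E_G(\psi_j\mid c_j,z_j)$. Its decisions are governed by the sign of
$$N_{c,\lambda}(z)=\int(\psi-\lambda)\phi_2(z-\mu)\,dG_c=f_c(z)\{E_G(\psi\mid c,z)-\lambda\}.$$
Let $L=\sup_\Theta|\psi|$. Throughout, $\lambda$ ranges over $[0,L\max\mathcal C/\min\mathcal C]$. For $\psi=m$, the population version of (1) gives
$$\Psi(G)=\min_{0\le\tau\le M/\min\mathcal C}\Big\{\tau K+\sum_c\int (N_{c,\tau c})_+\,dz\Big\}. \tag{2}$$

The *substitution rule* applies (1) to the posterior means under an estimate $\hat G$. Hats denote quantities computed from $\hat G$.

**Lemma 1.** *Let $A_{c,\lambda}=\{z:q_0(c,z)+q_1(c,z)\lambda+q_2(c,z)\lambda^2\ge0\}$ be nonrandom sets. Suppose that, with probability at least $1-1/J$, $\hat G$ is a law on $\Theta$ and*
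$$\{|N_{c,\lambda}|\le|\hat N_{c,\lambda}-N_{c,\lambda}|\}\subset A_{c,\lambda}\quad\text{for all }c,\lambda .$$
*Then the substitution rule has regret at most*
$$\sum_c\sup_\lambda\int_{A_{c,\lambda}}|N_{c,\lambda}|\,dz+\frac{CL}{\sqrt J}.$$

*Proof.* Let $d^*$ be the oracle allocation, and let $\hat d,\hat\tau$ come from the substitution rule. By (1),
$$\sum_jt_j(d_j^*-\hat d_j)\le\sum_j(t_j-\hat\tau c_j)(d_j^*-\hat d_j).$$
A term on the right can be positive only if $N\hat N\le0$ at $c=c_j$, $\lambda=\hat\tau c_j$, $z=z_j$. On the stated event, the $j$th term is therefore at most
$$|t_j-\hat\tau c_j|\,1\{z_j\in A_{c_j,\hat\tau c_j}\}.$$

As $\hat\tau$ varies, these functions of $(c_j,z_j)$ are bounded by $CL$. Their subgraphs are defined by a fixed number of inequalities of degree at most two in one parameter. They pick out $O(n)$ subsets of any $n$ points, so they form a VC-subgraph class of bounded index. The expected supremum of the difference between their sample means and expectations is $O(L/\sqrt J)$ (van der Vaart and Wellner 1996, Sects. 2.6 and 2.14). The expectation at a fixed $\tau$ is $\sum_c\int_{A_{c,\tau c}}|N_{c,\tau c}|$. The exceptional event contributes $O(L/J)$. ∎

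## 5 Assumptions and Rates

**(A1)** $\mathcal C$ is a fixed finite set of at least two positive costs. The constants $K,M,r$ are fixed, with $0<K<\min\mathcal C$ and $M>2|r|$.

**(A2)** The constant $a>0$ is fixed, and $S$ is one of the four sets in Table 1.

**Table 1** Allowed first stages and the resulting rates

| Case | $S$ | Upper limit | $u_J$ | $\alpha$ |
|---|---|---|---|---|
| 1 | $[-b,-a]\cup[a,b]$ | $\ell\le b=J^{o(1)}$ | $a\,\ell^{1/2}$ | $3/2$ |
| 2 | $[a,b]$ | $\ell\le b=J^{o(1)}$ | $\kappa\sqrt a\,\ell^{3/4}$ | $2$ |
| 3 | $[-b,-a]\cup[a,b]$ | $b>a$ fixed | $\dfrac{\ell}{2\log\ell}\log\dfrac{b+a}{b-a}$ | $3/2$ |
| 4 | $[a,b]$ | $b>a$ fixed | $\dfrac{\ell}{\log\ell}\log\dfrac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}$ | $2$ |

In all cases $u_J\to\infty$ and $u_J=o(\ell)$. We impose no smoothness or margin condition on $G$, and costs, first stages and effects may be dependent.

To define $\kappa$, let $D(w)$ be the distance from $w\in\mathbb C$ to $[0,\infty)$. Let $\mathcal U$ be the set of subharmonic functions on $\mathbb C$ that are at most $0$ on $[0,\infty)$ and at most $(1+D^2)/2$ everywhere. Put $U=\sup\mathcal U$. The standard facts about subharmonic functions used below are in Ransford (1995).

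**Lemma 2.** *The function $U$ is nonnegative, belongs to $\mathcal U$, and satisfies $U\le C\sqrt D$ where $D\le1$. Near the origin it is harmonic off $[0,\infty)$. The limit*
$$\kappa=\lim_{s\downarrow0}U(-s)/\sqrt s$$
*exists and lies in $[\kappa_0,4\kappa_0/\pi]$, where $\kappa_0=2\cdot3^{-3/4}$.*

*Proof.* Note that $\kappa_0=\min_{t>0}(1+t^2)/(2\sqrt t)$. Since $\operatorname{Re}\sqrt{-w}\le\sqrt{D(w)}$, the nonnegative function $\kappa_0\operatorname{Re}\sqrt{-w}$ belongs to $\mathcal U$.

For any $v\in\mathcal U$, the maximum principle in the slit disc of radius $t$ gives
$$v(w)\le\frac{1+t^2}{2}\cdot\frac4\pi\operatorname{Re}\arctan\sqrt{-w/t}. \tag{3}$$
The translate $v(\cdot+x)$ also belongs to $\mathcal U$ when $x\ge0$. Hence $v\le C\sqrt D$ where $D\le1$. The upper semicontinuous regularization of $U$ therefore belongs to $\mathcal U$, and so equals $U$.

Near the origin $U<1/2$. Poisson modification on a small disc there that avoids the slit preserves membership in $\mathcal U$, so $U$ is harmonic on such discs. Thus $U(-w^2)$ is harmonic on a right half-disc and vanishes continuously on its diameter. Reflection shows that $\kappa$ exists. Its bounds follow from the first paragraph and from (3). ∎

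## 6 Learning the Optimal Intent-to-Treat Rule

### 6.1 The Estimator

Let $S_0=[-b,b]$ in Cases 1 and 3, and $S_0=[0,b]$ in Cases 2 and 4. Put $\Lambda=(b+\ell)^2\ell^4$.

1. Maximize the log-likelihood $\sum_j\log f_{c_j}(z_j)$ over all laws on $\mathcal C\times S_0\times[-M,M]$.
2. Among laws whose log-likelihood is within $\Lambda$ of the maximum, choose $\hat G$ with support as far as possible from $\{\delta=0\}$.
3. Allocate by the substitution rule, and estimate $\Psi(G)$ by $\Psi(\hat G)$.

Both optima exist by weak compactness. The procedure does not use $a$. If $a$ is known, one may instead use the maximum likelihood estimator of Kiefer and Wolfowitz (1956) over laws on $\Theta$. All results hold for either choice.

Let $\mathbb B=\{|z|\le(2M+1)b+\ell\}$. Its area is $J^{o(1)}$, and $\sup_\mu\phi_2(z-\mu)$ has integral at most $J^{-3}$ outside it.

**Lemma 3.** *With probability at least $1-1/J$, $\hat G$ is a law on $\Theta$ and*
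$$h^2(\hat f,f):=\sum_c\int(\hat f_c^{1/2}-f_c^{1/2})^2\le4\Lambda/J .$$

*Proof.* Every candidate density extends to an entire function on $\mathbb C^2$ bounded by $e^{|\operatorname{Im}z|^2/2}$. By Cauchy's estimates, on each unit square it is within $J^{-4}$ of a Taylor polynomial of degree $C\ell$ with bounded coefficients. Rounding the coefficients divides the candidates into at most $\exp\{C(b+\ell)^2\ell^3\}=e^{o(\Lambda)}$ cells, each of uniform diameter at most $J^{-3}$ on $\mathbb B$.

Let $\bar f$ be the pointwise supremum of a cell. It is within $J^{-2}$ in $L^1$ of every member. Put $\mathcal L=\prod_j(\bar f/f)(c_j,z_j)$. Markov's inequality gives $P(\mathcal L\ge e^\Lambda)\le2e^{-\Lambda}$.

If the cell contains a density with $h^2>4\Lambda/J$, then $\sum_c\int(\bar f_cf_c)^{1/2}\le1-2\Lambda/J+1/J$. Markov's inequality for $\mathcal L^{1/2}$ then gives $P(\mathcal L\ge e^{-\Lambda})\le e^{1-3\Lambda/2}$.

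Take a union bound over cells. With the stated probability, $G$ is eligible in step 2, and every law with likelihood at least $e^{-\Lambda}$ times that of $G$ satisfies the Hellinger bound. Eligibility of $G$ forces $|\delta|\ge a$ on the support of $\hat G$. ∎

Call this event $\mathcal E$. Suppose a statistic $T$ has second moment at most $V^2$ at every point of $\Theta$. On $\mathcal E$, the Cauchy–Schwarz inequality gives
$$|E_{\hat G}T-E_GT|\le2V\,h(\hat f,f)\le VJ^{-1/2+o(1)} . \tag{4}$$
This holds simultaneously for all such $T$.

We will also use the entire function
$$\phi^\Omega(w)=\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{-t^2/2+itw}\,dt .$$
It satisfies $|\phi^\Omega(w)|\le e^{\Omega|\operatorname{Im}w|}$, and $|\phi^\Omega-\phi|\le e^{-\Omega^2/2}$ on $\mathbb R$.

### 6.2 Theoretical Result

**Theorem 1.** *Assume (A1) and (A2). Then $R_Z=J^{-1/2+o(1)}$, and the substitution rule attains this rate.*

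*Proof.* Let $k(x)=\sin(\ell x)/(\pi x)$ and $X\sim N(\delta,1)$. Then
$$E\,k(x-X)=\phi^\ell(x-\delta),\qquad E[Xk(x-X)+k'(x-X)]=\delta\phi^\ell(x-\delta).$$
The same identities hold in the second coordinate. The payoff $m\delta=\beta+r\delta$ is linear in $\mu$. Hence $1\{c_j=c\}(m\delta-\lambda)\phi^\ell(x-\delta)\phi^\ell(y-\beta)$ has an unbiased estimator with second moment $J^{o(1)}$.

By (4), on $\mathcal E$ we have $\sup|\hat N-N|\le\zeta_J$ for a nonrandom $\zeta_J=J^{-1/2+o(1)}$. Apply Lemma 1 with $A_{c,\lambda}=\{N_{c,\lambda}^2\le\zeta_J^2\}$, and split the integral at the boundary of $\mathbb B$. This gives the upper bound.

For the lower bound, take point masses with cost $c$, first stage $a$ and effect $\pm s/\sqrt J$. For a small constant $s$, the two laws of the data are within $1/2$ in total variation. Since $J^{-1}\sum_jd_j\in[0,K/c]$, the two regrets sum to at least $asK/(2c\sqrt J)$. ∎

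## 7 Learning the Optimal Treatment Rule

### 7.1 Theoretical Results

**Theorem 2.** *Assume (A1) and (A2). With $u_J$ and $\alpha$ as in Table 1,*
$$R_A=\exp\{-(\alpha+o(1))u_J\}.$$
*The substitution rule attains this rate.*

**Theorem 3.** *Assume (A1) and (A2). Then*
$$\inf_{\hat\Psi}\sup_GE_G|\hat\Psi-\Psi(G)|=\exp\{-(1+o(1))u_J\}.$$
*The estimator $\Psi(\hat G)$ attains this rate.*

For comparison, sorting by the stratum-wise Wald score $Y_j/(c_jX_j)$ has worst-case regret bounded away from zero. To see this, let $\delta=a$, let $m$ be a positive constant, and use two costs, with enough cheap strata to absorb the budget. The oracle funds only cheap strata. Wald ratios have unbounded support, so sorting by them spends a fixed share of the budget on expensive strata.

The rest of this section proves the two theorems. From here on $\psi=m$.

### 7.2 An Extremal Problem

Say that entire functions $F$, depending on $J$ and possibly on other parameters, have *size* $\gamma\ge0$ on a real set $I$ if, uniformly,
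$$|F(t+w)|\le\exp\{(\gamma+o(1))(\ell+|w|^2)/2\}\qquad(t\in I,\ w\in\mathbb C).$$
Sizes add under multiplication, and a sum has the larger of the two sizes. A fixed polynomial has size $0$ on sets bounded by $J^{o(1)}$. If $F(0)=0$, then $F(w)/w$ has the same size as $F$, by the maximum principle on the unit disc.

**Lemma 4.**

*(a) For each $\gamma\in(0,1)$ there is an entire function $H_0$ of size $\gamma$ on $S$ with*
$$H_0(0)=1,\qquad \sup_S|H_0|\le\exp\{-(\gamma+o(1))u_J\}.$$

*(b) In Cases 1 and 2, take $b=\ell$. If $v$ is subharmonic on $\mathbb C$ and*
$$v\le0\text{ on }S,\qquad v\le\{\ell+\operatorname{dist}(\cdot,S)^2\}/2\text{ on }\mathbb C, \tag{5}$$
*then $v(0)\le(1+o(1))u_J$, uniformly in $v$.*

*Proof.* **Cases 3 and 4.** Let $\Gamma$ be the Green function of $\mathbb C\setminus S$ with pole at infinity. It vanishes on $S$, and $\Gamma(w)=\log|w|+O(1)$ at infinity. The formula for an interval, composed with $w\mapsto w^2$ in Case 3, gives $u_J=\Gamma(0)\ell/\log\ell$.

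For (a), put $n=2\lfloor\gamma\ell/(2\log\ell)\rfloor$. Let $P$ be the Chebyshev polynomial of degree $n$ for $[a,b]$ in Case 4. In Case 3 use that of degree $n/2$ for $[a^2,b^2]$, evaluated at $w^2$. Then $|P|\le e^{n\Gamma}$ and $|P(0)|\ge e^{n\Gamma(0)}/2$. For $t\in S$ we have $\Gamma(t+w)\le C+\frac12\log\ell+|w|^2/\ell$. Thus $H_0=P/P(0)$ works.

For (b), consider the circle $|w|=\sqrt\ell/\log\ell$. On it $v\le(1+o(1))\ell/2$ and $\Gamma=(\frac12+o(1))\log\ell$. The maximum principle gives $v(0)\le(1+o(1))\Gamma(0)\ell/\log\ell$.

**Removing $b$ in Cases 1 and 2.** Let $S_\infty$ be $S$ with $b=\infty$. It suffices to prove (a) for $S_\infty$.

For (b), fix $\eta>0$ and put $\tilde v=(v-\eta\operatorname{Re}w^2)/(1+2\eta)$. Work in the region $|\operatorname{Re}w|<b$ in Case 1, or $\operatorname{Re}w<b$ in Case 2. There $\tilde v$ satisfies (5) for $S_\infty$. On the boundary $\tilde v<(\operatorname{Im}w)^2/2$, because $\eta b^2>\ell/2$.

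Hence $\max\{\tilde v,(\operatorname{Im}w)^2/2\}$, extended outside the region by $(\operatorname{Im}w)^2/2$, is subharmonic and satisfies (5) for $S_\infty$. Its value at $0$ is at least $v(0)/(1+2\eta)$. Since $\eta$ is arbitrary, it suffices to prove (b) for $S_\infty$ as well.

**Case 1.** The function $\Gamma(w)=\operatorname{Re}\sqrt{a^2-w^2}$ is harmonic off $S_\infty$, vanishes on $S_\infty$, and lies between $|\operatorname{Im}w|$ and $|\operatorname{Im}w|+a$. For (a), take the classical extremal function
$$H_0(w)=\frac{\cosh\{\gamma\sqrt\ell\sqrt{a^2-w^2}\}}{\cosh(\gamma a\sqrt\ell)} .$$
For (b), the maximum principle in the strip $|\operatorname{Im}w|<\sqrt\ell$ gives $v\le\ell^{-1/2}(\ell+a^2/2)\Gamma$. Evaluate this at $0$.

**Case 2.** Rescaling shows that $v(0)\le\ell\,U(-a/\sqrt\ell)=(1+o(1))u_J$. This proves (b).

For (a) we use the following theorem (Hörmander 1990, Theorem 4.4.2). If $v$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-2v}<\infty$, then $\bar\partial\sigma=g$ has a solution with
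$$\int|\sigma|^2e^{-2v}(1+|w|^2)^{-2}\le\int|g|^2e^{-2v}.$$

Take $v(w)=\gamma\ell\,U((w-a)/\sqrt\ell)$. It is nonnegative and harmonic on $|w|<a$, with $v(0)\le\ell$. Harnack's inequality gives $|v-v(0)|\le C$ on $|w|\le1/\ell$. Choose a smooth cutoff $\chi$ supported in that disc, equal to one on $|w|\le1/(2\ell)$, with $|\nabla\chi|\le C\ell$.

Apply the theorem with $g=\bar\partial\chi/w$. Then $F=\chi-w\sigma$ is entire, $F(0)=1$, and
$$\int|F|^2e^{-2v}(1+|w|^2)^{-3}\le C\ell^2e^{-2v(0)}.$$
The sub-mean inequality on discs of radius $\ell^{-2}$ yields
$$|F(w)|\le C\ell^3(1+|w|)^3\exp\Big\{\sup_{|w'-w|\le\ell^{-2}}v(w')-v(0)\Big\}.$$
For $w\in S_\infty$ the supremum is bounded, by Lemma 2. Everywhere we have $v\le\gamma\{\ell+\operatorname{dist}(\cdot,S_\infty)^2\}/2$. Thus $H_0(w)=F(w)(\sin w/w)^3$ has the required properties. ∎

### 7.3 Stability of the Decision Function

**Lemma 5.** *Let $F_1$ have size $\gamma_1$ on $S$ and $F_2$ size $\gamma_2$ on $[-2Mb,2Mb]$, with $\gamma_1+\gamma_2<1$. On $\mathcal E$,*
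$$\Big|\int F_1(\delta)F_2(\beta)\,d(\hat G_c-G_c)\Big|\le J^{(\gamma_1+\gamma_2-1)/2+o(1)} .$$

*Proof.* Let $F$ have size $\gamma<1$, and put $T(x)=E\,F(x+i\xi)$ with $\xi$ standard normal. Expand $F(t+w)=\sum_ka_kw^k$ about a point $t$ of the relevant set. Cauchy's estimates and $\gamma<1$ justify termwise integration, so $T(x)=\sum_ka_k\mathrm{He}_k(x-t)$, where $\mathrm{He}_k$ are the Hermite polynomials.

Under $N(t,1)$, the statistic $T$ therefore has mean $F(t)$. Its second moment is given by Bargmann's (1961) identity:
$$\sum_kk!\,|a_k|^2=\frac1\pi\int_{\mathbb C}|F(t+w)|^2e^{-|w|^2}\le J^{\gamma+o(1)}.$$
Construct $T_1,T_2$ in this way, and apply (4) to $1\{c_j=c\}T_1(X_j)T_2(Y_j-rX_j)$. ∎

The next lemma shows that the error in $N$ is small wherever the effects are concentrated near the threshold. Define
$$Q_{c,\lambda}(z)=\int(m-\lambda)^2\delta^2\phi_2(z-\mu)\,dG_c .$$

**Lemma 6.** *Fix $\eta\in(0,1/4)$. There are $s>0$ and $\varepsilon=\exp\{-(1-4\eta+o(1))u_J\}$ such that on $\mathcal E$, for all $c,\lambda,z$,*
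$$|\hat N_{c,\lambda}(z)-N_{c,\lambda}(z)|\le C\varepsilon\min\{e^{-s|z|^2},Q_{c,\lambda}(z)^{1/2}\}+J^{-s}.$$

*Proof.* Take $H_0$ from Lemma 4(a) with $\gamma=1-4\eta$, and let $\varepsilon$ be its bound on $S$. Put $\Omega=\eta\sqrt\ell$, so that real translates of $\phi^\Omega$ have size $\eta$. Write $z=(x,y)$. The function
$$q_x(w)=\frac1w\Big\{\phi^\Omega(x-w)-\phi^\Omega(x)H_0(w)\frac{\phi^\Omega(w)}{\phi^\Omega(0)}\Big\}$$
is entire, because the expression in braces vanishes at $0$. It has size $1-3\eta$.

The quantity $(m-\lambda)\delta=\beta+(r-\lambda)\delta$ is linear in $\mu$. Lemma 5 therefore gives
$$\Big|\int(m-\lambda)\,\delta q_x(\delta)\,\phi^\Omega(y-\beta)\,d(\hat G_c-G_c)\Big|\le J^{-\eta+o(1)} .$$
Expand $\delta q_x(\delta)$ and replace $\phi^\Omega$ by $\phi$. We obtain
$$|\hat N-N|\le C\varepsilon\int|m-\lambda|\,\phi(x)\phi(\delta)\phi(y-\beta)\,d(G_c+\hat G_c)+CJ^{-\eta^2/2}. \tag{6}$$

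Since $|\beta|\le2M|\delta|$, the product of the three densities is at most $e^{-s|z|^2}$ for small $s$. This gives the first bound.

Since $(x-\delta)^2\le2x^2+2\delta^2$, the same product is at most $\phi_2(z-\mu)^{1/2}$. As $|\delta|\ge a$, the Cauchy–Schwarz inequality bounds the integral in (6) by $C(Q^{1/2}+\hat Q^{1/2})$.

Finally, $(m-\lambda)^2\delta^2$ is a polynomial in $\mu$. Replacing $\phi$ by $\phi^\Omega$ in $Q$ and using Lemma 5 gives $|\hat Q-Q|\le J^{-\eta^2/2+o(1)}$. Decreasing $s$ completes the proof. ∎

### 7.4 Proof of the Upper Bounds

**Lemma 7.** *Let $F$ be smooth on $[0,1]^2$, and let $E=\{|F|\le t\}$. If $\partial_2F\ge1$, then $|E|\le2t$. If $\partial_1\partial_2F\ge1$, then $|E|\le C\{t\log(e+1/t)\}^{1/2}$.*

*Proof.* The first claim holds on each vertical line. For the second we follow Carbery et al. (1999). If all four corners of an axis-parallel rectangle lie in $E$, integrating $\partial_1\partial_2F$ shows that its area is at most $4t$. By the Cauchy–Schwarz inequality,
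$$|E|^2\le\iint|\{x:(x,y),(x,y')\in E\}|\,dy\,dy'\le\iint\min\Big\{1,\frac{4t}{|y-y'|}\Big\}dy\,dy' .$$
The last integral is at most $Ct\log(e+1/t)$. ∎

**Upper bound in Theorem 3.** By (2),
$$|\Psi(\hat G)-\Psi(G)|\le\sum_c\sup_\lambda\int|\hat N_{c,\lambda}-N_{c,\lambda}| .$$
On $\mathcal E$, Lemma 6 and the tail bound outside $\mathbb B$ show that this is at most $C\varepsilon+J^{-s+o(1)}$. The complement of $\mathcal E$ contributes $O(1/J)$. Now use $u_J=o(\ell)$ and let $\eta\downarrow0$.

**Upper bound in Theorem 2.** Put $R=u_J^{2/3}$. Call a term *negligible* if it is $O(e^{-Bu_J})$ for every fixed $B$. Both $e^{-sR^2}$ and $J^{-s}$ are negligible, while $e^{CR}=e^{o(u_J)}$.

By Lemma 6, we may apply Lemma 1 with
$$A_{c,\lambda}=\Big\{N^2\le C\varepsilon^2Q\,1_{\{|z|\le R\}}+Ce^{-2s|z|^2}1_{\{|z|>R\}}+2J^{-2s}\Big\}.$$
This inequality is quadratic in $\lambda$. The integral of $|N|$ over $A_{c,\lambda}\cap\{|z|>R\}$ is negligible, again by splitting at the boundary of $\mathbb B$.

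Let $Q^R$ be the part of the integral $Q$ that comes from $|\mu|\le3R$. For $|z|\le R$ we have $Q-Q^R\le e^{-R^2}$. Up to negligible terms, it remains to bound
$$\int_{|z|\le R}|N|\,1\{|N|\le C\varepsilon(Q^R)^{1/2}\}\,dz. \tag{7}$$

Put
$$F(z)=e^{|z|^2/2}N(z)=\frac1{2\pi}\int(m-\lambda)e^{z\cdot\mu-|\mu|^2/2}\,dG_c .$$
Let $\partial_1$ and $\partial_2$ be the derivatives along $e_1=(1,0)$ and $e_2=(r-\lambda,1)$. The projection $e_2\cdot z_j=Y_j-\lambda X_j$ is the statistic of Anderson and Rubin (1949). Since $e_1\cdot\mu=\delta$ and $e_2\cdot\mu=(m-\lambda)\delta$,
$$\partial_2F=e^{|z|^2/2}\int(m-\lambda)^2\delta\,\phi_2(z-\mu)\,dG_c,\qquad \partial_1\partial_2F=e^{|z|^2/2}Q. \tag{8}$$
The second derivative is always at least $e^{|z|^2/2}Q^R$. In Cases 2 and 4, where $\delta>0$, the first is at least $e^{|z|^2/2}Q^R/(3R)$.

Cover $\{|z|\le R\}$ by $O(R^2)$ parallelograms with sides $e_1,e_2$. Each has area one and bounded diameter. On each, both $Q^R$ and $e^{|z|^2/2}$ vary by a factor of at most $e^{CR}$.

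Fix one parallelogram, and let $q\le CR^2$ be the supremum of $Q^R$ on it. If $q=0$, it contributes nothing to (7). Otherwise divide $F$ by the lower bound for the relevant derivative in (8). Lemma 7 then applies with $t=e^{CR}\varepsilon/\sqrt q$, and $\log(e+1/t)\le Cu_J$. The contribution to (7) is at most
$$C\varepsilon\sqrt q\cdot t\le e^{CR}\varepsilon^2\quad\text{in Cases 2 and 4},$$
$$C\varepsilon\sqrt q\cdot(t\,u_J)^{1/2}\le e^{CR}\varepsilon^{3/2}\quad\text{in Cases 1 and 3}.$$
Summing over parallelograms bounds the regret by $\varepsilon^\alpha e^{o(u_J)}$. Let $\eta\downarrow0$. ∎

### 7.5 Proof of the Lower Bounds

Increasing $b$ enlarges the model, so in Cases 1 and 2 we take $b=\ell$. Let $g_1$ be the probability measure on $S$ with density proportional to $\delta^{-2}$, and put $f^{(1)}=\phi*g_1$.

**Lemma 8.** *There is a signed measure $\nu$ on $S$ with total variation $\|\nu\|\le1$ and $\nu(S)=0$ such that*
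$$\int\frac{(\phi*\nu)^2}{f^{(1)}}\le\frac1J,\qquad \Delta_J:=\int\frac{e^{-\delta^2/2}}{\delta}\,d\nu\ge\exp\{-(1+o(1))u_J\}.$$

*Proof.* For $T\in L^2(f^{(1)})$ put $F_T(w)=\int T(x)\phi(x-w)\,dx$. For real $t$, the Cauchy–Schwarz inequality gives
$$|F_T(w)|^2\le e^{|w-t|^2}\int T(x)^2\phi(x-t)\,dx .$$
Every point of $S$ has $g_1$-mass at least $1/(Cb^2)$ within distance one. Averaging over such $t$ shows that $F_T$ is entire, with
$$|F_T(w)|\le Cb\,\|T\|\exp\{(\operatorname{dist}(w,S)+1)^2/2\}. \tag{9}$$

Maximize $\Delta_J$ subject to the other constraints. The maximum equals
$$\max_{\|\nu\|\le1}\ \inf_{T,\ t_0\in\mathbb R}\Big\{\int\Big(\frac{e^{-\delta^2/2}}\delta-t_0-F_T(\delta)\Big)d\nu+\frac{\|T\|}{\sqrt J}\Big\},$$
because the infimum is $-\infty$ when a constraint fails. The unit ball of measures is weak-star compact. The expression is continuous and affine in $\nu$, and convex in $(T,t_0)$. By the minimax theorem, the maximum also equals
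$$\inf_{T,t_0}\Big\{\sup_{\delta\in S}\Big|\frac{e^{-\delta^2/2}}\delta-t_0-F_T(\delta)\Big|+\frac{\|T\|}{\sqrt J}\Big\}.$$

Fix $\eta>0$, and suppose some $(T,t_0)$ makes the last expression smaller than $\varepsilon_1=e^{-(1+2\eta)u_J}$. Then $\|T\|\le\varepsilon_1\sqrt J$. Since $\varepsilon_1\sqrt J\ge1$, evaluating at $\delta=a$ gives $|t_0|\le Cb\varepsilon_1\sqrt J$.

The entire function
$$H(w)=e^{-w^2/2}-w\{t_0+F_T(w)\}$$
has $H(0)=1$ and $|H|\le b\varepsilon_1$ on $S$. By (9), the function $v=(1+\eta)^{-1}\log\{|H|/(b\varepsilon_1)\}$ satisfies (5) for large $J$. Lemma 4(b) gives
$$(1+2\eta)u_J-\log b\le(1+\eta+o(1))u_J .$$
This fails for large $J$, since $\log b=o(u_J)$. As $\eta$ is arbitrary, the lemma follows. ∎

The measure $\nu$ barely changes the law of the data. Indeed $\int|\phi*\nu|\le J^{-1/2}$, and since $\phi*\nu$ is $1$-Lipschitz, $\sup|\phi*\nu|\le J^{-1/4}$.

It does change the posterior mean. The function $x\mapsto\int\delta^{-1}e^{x\delta-\delta^2/2}d\nu$ equals $\Delta_J$ at zero and has derivative $(\phi*\nu)/\phi$. Integrating from $0$ to $x$ and multiplying by $\phi(x)$ gives
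$$\sup_x\Big|\int\delta^{-1}\phi(x-\delta)\,d\nu-\Delta_J\phi(x)\Big|\le J^{-1/2}. \tag{10}$$

**Two priors.** By (A1), we can fix the following independently of $J$:

- costs $c_-<c_+$ in $\mathcal C$, and $\rho\in(0,1)$ with $\rho c_+<K<(1-\rho)c_-$;
- $k>0$ with $|r|<k/a<M-|r|$;
- $a'\in(a,b)$, and $p_0$ with $\max\{|r|/k,1/a'\}<p_0<1/a$;
- $\omega\in(0,1/8)$ with $(1-4\omega)/a>p_0$.

Let $g$ be the probability measure consisting of $\omega g_1+\omega|\nu|$ and an atom at $a$ carrying the remaining mass. Put $g_\pm=g\pm\omega\nu$. These are also probability measures.

Let $p(x)$ be the posterior mean of $1/\delta$ under $g$, given $X=x$. Each of $g,g_+,g_-$ puts mass at least $1-2\omega$ at $a$. Under each of them, the posterior mean of $1/\delta$ at $x=a$ is therefore at least $(1-4\omega)/a>p_0$.

For a level $p_*\in[p_0,1/a]$, chosen below, set $\tau=(r+kp_*)/c_+>0$. Define $G_\pm$ as follows.

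- With probability $1-\rho$, the stratum is cheap: $(c,\delta,m)=(c_-,a,\tau c_-)$.
- With probability $\rho$, it is expensive: $c=c_+$, $\delta\sim g_\pm$ and $m=r+k/\delta$.

Both priors are supported on $\Theta$. In an expensive stratum $\beta=k$, so only $X$ is informative. The squared Hellinger distance for one observation is at most $2\omega\int(\phi*\nu)^2/f^{(1)}\le2\omega/J$. Hence the two laws of the full data are within $1/2$ in total variation.

Put
$$n(x)=\int(1/\delta-p_*)\phi(x-\delta)\,dg,$$
and define $n_\pm$ from $g_\pm$ in the same way. Their first two derivatives are uniformly bounded. By (10), uniformly in $x$,
$$n_\pm(x)=n(x)\pm\omega\Delta_J\phi(x)+O(J^{-1/4}). \tag{11}$$

**Lower bound in Theorem 2.** In Cases 2 and 4, take $x_*=a$ and $p_*=p(a)$. Then $|n(x)|\le C|x-x_*|$.

In Cases 1 and 3, $g_1$ puts mass bounded away from zero on fixed intervals beyond both $a'$ and $-a'$. The posterior probability of $[a,a']$ therefore tends to zero as $|x|\to\infty$, uniformly in $J$. Thus $p(x)<p_0<p(a)$ outside a fixed interval, and $p$ attains its maximum at a point $x_*$ in that interval. Take $p_*=p(x_*)$. Then $n\le0$ and $n(x_*)=0$, so $|n(x)|\le C(x-x_*)^2$.

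In all four cases, (11) and $\Delta_J\ge J^{-o(1)}$ give an interval $I$ about $x_*$ with
$$|I|\ge\Delta_J^{\alpha-1}/C,\qquad n_+\ge\Delta_J/C\ \text{ and }\ n_-\le-\Delta_J/C\ \text{ on }I. \tag{12}$$

Except with probability $O(e^{-J/C})$, the expensive strata cost less than $KJ$ in total and the cheap strata cost more. Cheap strata have posterior mean exactly $\tau c_-$. On this event the oracle's conditional expected gain is
$$\tau KJ+\sum_j(t_j-\tau c_j)_+ ,$$
while that of any allocation is at most $\tau KJ+\sum_j(t_j-\tau c_j)d_j$.

Let $d_{j,\pm}(x)=E_{G_\pm}(d_j\mid c_j=c_+,X_j=x)$. It follows that
$$\operatorname{Reg}(d,G_\pm)\ge\frac{\rho k}J\sum_j\int\{(n_\pm)_+-n_\pm d_{j,\pm}\}\,dx-Ce^{-J/C}.$$
The integrands are nonnegative. Given $c_j=c_+$ and $X_j=x$, the two laws of the remaining data are within $1/2$ in total variation. Hence $d_{j,+}-d_{j,-}\le1/2$.

Add the two regrets and restrict the integrals to $I$. By (12), the sum is at least $\Delta_J^\alpha/C-Ce^{-J/C}$. Lemma 8 completes the proof. ∎

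**Lower bound in Theorem 3.** Now take $p_*=p_0$. The cheap strata absorb whatever budget remains, so
$$\Psi(G_\pm)=\tau K+\rho k\int(n_\pm)_+\,dx .$$
Both $n_+(a)$ and $n_-(a)$ are bounded below by a positive constant, so both functions are positive on a fixed interval about $a$. By (11), this interval contributes at least $\Delta_J/C$ to $\Psi(G_+)-\Psi(G_-)$.

Elsewhere $(n_+)_+-(n_-)_+\ge-CJ^{-1/4}$, and the region $|x|>b+\ell$ contributes $O(1/J)$. Hence $\Psi(G_+)-\Psi(G_-)\ge\Delta_J/C$. The two laws of the data are within $1/2$ in total variation, so Le Cam's two-point inequality and Lemma 8 give the result. ∎

## 8 Discussion

We have determined, on the logarithmic scale, how well a budget can be allocated across many weakly instrumented Gaussian strata. The intent-to-treat and treatment problems have optimal rules of the same form, but only the first can be learned at a polynomial rate. For the second, the rate depends on the set of possible first stages through an extremal problem in the complex plane. One fitted prior serves both problems and the estimation of the value, and it adapts to the unknown minimum instrument strength.

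The results have several limits. Normality and a common known covariance are assumed, and we do not bound the error of that approximation for binary patient-level data. The rule uses the full stratum label, costs take finitely many values, and the procedure needs $b$, $M$ and any sign restriction. The constant $\kappa$ is characterized and bounded, but we have no closed form for it. We have not studied computation or finite-sample performance. In particular, terms that decay polynomially in $J$ may dominate at moderate $J$ unless $a$ is small relative to $\sqrt{\log J}$.
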